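# Exact Exponents for Equivalence Queries and DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exponent of the number of equivalence queries needed to identify a DNF formula over $n$ variables, as a function of the degree of the polynomial bounding the size of the queries. Fix a real $c \geq 1$, and let the target have $t$ terms, where $t \to \infty$ and $\log t = o(n)$. If the queries are DNF formulas with at most $t^{c+o(1)}$ terms, then $2^{(\gamma(c)-o(1))n}$ queries are necessary, even for monotone targets. If $4nt^c$ terms are allowed and computation is free, then $2^{(\gamma(c)+o(1))n}$ queries suffice. The function $\gamma$ is explicit, with $\gamma(1) = 1$, $\gamma(2) \approx 0.383$, and $\gamma(c) \sim (\ln 2)/c$. This sharpens bounds of Angluin [1] and of Hellerstein, Kletenik, Sellie and Servedio [7]. The main lemma also gives the best constant in the exponent of a theorem in [8] on set families with many disjoint pairs, when the density of such pairs lies between $2^{-o(n)}$ and $1/2$.

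## 1 The Idea

Angluin [1] proved that DNF formulas cannot be identified with polynomially many equivalence queries of polynomial size. Her adversary answers with assignments that have few 0's or few 1's. She remarked that the argument might be tuned to give sharp bounds in terms of the bounding polynomial. We tune it, and then prove that no other targets and no other adversary give a larger exponent.

For the lower bound, the terms of the target have length linear in $n$. They are arranged so that every assignment with few 0's satisfies one of them. Positive counterexamples then reveal nothing, and each negative counterexample eliminates about a $2^{-\gamma(c)n}$ fraction of the targets.

Most of the work is in the matching algorithm. It needs a term that covers about a $t^{-c}$ fraction of a given set of likely positive examples, and that implies as many of the remaining candidate terms as possible. For integer $c$ one could use the conjunction of $c$ random candidate terms, but the usual count then gives only the exponent $1/c$. We use one candidate term and replace the other $c-1$ by noise. The variables are examined in order, and the noise at each variable is set according to what has been disclosed about the term so far. This makes sense for every real $c > 1$, and it discloses at most about $\gamma(c)$ bits per variable.

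## 2 Definitions

### 2.1 Formulas and queries

A *term* is a conjunction of literals over the variables $x_1, \ldots, x_n$, and a *DNF formula* is a disjunction of terms. The empty disjunction is false. A formula is *monotone* if no variable in it is negated. Its *size* is the number of occurrences of literals in it.

In an *equivalence query*, the learning algorithm proposes a DNF formula $\phi$. The reply is *yes* if $\phi$ is logically equivalent to the target. Otherwise the reply is a *counterexample*, an arbitrary assignment on which the two differ. A counterexample is *positive* if it satisfies the target and *negative* if it does not. The algorithm *identifies* the target if it halts and outputs an equivalent formula.

Let $Q(n,t,q)$ be the least worst-case number of queries with which an algorithm can identify every DNF formula with at most $t$ terms, when each query has at most $q$ terms. It is infinite if there is no such algorithm. Running time is not counted.

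We write $[n] = \{1, \ldots, n\}$, and $\log$ has base 2. Limits are taken as $n \to \infty$, and parameters that are not called fixed may depend on $n$.

### 2.2 The exponent

Let $h(x) = -x\ln x - (1-x)\ln(1-x)$. For $c \geq 1$ and $0 < u \leq 1$, let

$$g_c(u) = h(u^c) - u\,h(u^{c-1}),$$

and let $g_c(0) = 0$. Define

$$G(c) = \max_{0 \leq u \leq 1} g_c(u), \qquad \gamma(c) = G(c)/\ln 2.$$

Since $g_c(u)$ is jointly continuous, $\gamma$ is continuous. At $c = 1, 2, 3, 4$ its values, to three places, are $1$, $0.383$, $0.245$ and $0.181$.

## 3 The Main Results

**Theorem 1** *Fix a real number $c \geq 1$, and suppose $\log t = o(n)$.*

*(a) If $t \to \infty$ and $q \leq t^{c+o(1)}$, then $Q(n,t,q) \geq 2^{(\gamma(c)-o(1))n}$. This holds even for monotone targets, and for randomized algorithms that succeed with probability $1/2$.*

*(b) If $q \geq 4nt^c$, then $Q(n,t,q) \leq 2^{(\gamma(c)+o(1))n}$.*

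In [1] the algorithm is given $n$ and the size $s$ of the target, and a polynomial $p(n,s)$ bounds the size of its queries. In that setting we have the following.

**Corollary 2** *Let $p(n,s)$ be a fixed polynomial of degree $c \geq 1$ in $s$, and fix $\eta > 0$. An algorithm that identifies DNF formulas with queries of size at most $p(n,s)$ must make at least $2^{(\gamma(c)-\eta)n}$ queries on some monotone target of size $n^{O(1)}$, for all large $n$. Conversely, $2^{(\gamma(c)+o(1))n}$ queries of size at most $4n^2s^c$ suffice whenever $\log s = o(n)$.*

The same proof applies to larger queries.

**Theorem 3** *Let $c = \log q/\log t$. Suppose that $c \to \infty$, $\log n = o(\log q)$, $\log c = o(\log t)$, and $(\log q)(\log c) = o(n)$. Then*

$$\log Q(n,t,q) = (\ln 2 + o(1))\,\frac{n\log t}{\log q}.$$

*In particular, if $t = n^{\omega(1)}$ and $\log t = o(n)$, then*

$$\min_q \max\{q, Q(n,t,q)\} = 2^{(1+o(1))\sqrt{n\ln t}}.$$

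It also has a purely combinatorial consequence. Two families of sets are *cross-disjoint* if every member of one is disjoint from every member of the other.

**Theorem 4** *Suppose $0 < \delta \leq 1/2$ and $\log(1/\delta) = o(n)$. Let $\mathcal{F}_1$ and $\mathcal{F}_2$ be nonempty families of subsets of $[n]$ such that at least a fraction $\delta$ of the pairs in $\mathcal{F}_1 \times \mathcal{F}_2$ are disjoint. Then there are cross-disjoint subfamilies $\mathcal{F}_i' \subseteq \mathcal{F}_i$ with*

$$|\mathcal{F}_i'|/|\mathcal{F}_i| \geq 2^{-(1+o(1))\sqrt{n\ln(1/\delta)}} \qquad (i = 1,2).$$

*For every such $\delta$, there are families satisfying the hypothesis for which the product of the two ratios cannot exceed $4^{-(1-o(1))\sqrt{n\ln(1/\delta)}}$.*

## 4 The Proof

Section 4.1 collects estimates for $g_c$. Sections 4.2 and 4.3 prove the lower bound, and Sections 4.4 and 4.5 prove the upper bound. We often use Bernoulli's inequality in the form

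$$x^r \leq 1 - r(1-x) \qquad (0 \leq x \leq 1,\ 0 < r \leq 1). \tag{1}$$

### 4.1 How large is the exponent?

**Lemma 5** *Let $c \geq 1$, $0 < u < 1$ and $v = u^c$.*

*(a) $\displaystyle g_c(u) = \int_0^{1-u} \ln\frac{1-y}{1-v-y}\,dy$.*

*(b) $G(c) \geq g_c(2^{-1/c}) \geq (\ln 2)^2/c$.*

*(c) If $c > 1$, then $g_c(u) \leq -(1-u)\ln(1-u^{c-1}) \leq (\ln 2)^2/(c-1)$.*

*Proof.* The derivative of $x\,h(v/x)$ with respect to $x$ is $-\ln(1-v/x)$. Hence

$$g_c(u) = \int_u^1 -\ln(1-v/x)\,dx,$$

and the substitution $x = 1-y$ gives (a).

By convexity, the integrand is at least $-\ln(1-v)/x$. Thus $g_c(u) \geq \ln(1-v)\ln u$, and taking $v = 1/2$ gives (b).

For (c), let $\theta = u^{c-1}$. The integrand is largest at $x = u$, which gives the first inequality. Since $1-u \leq -\ln u = -(\ln\theta)/(c-1)$, it remains to check that $\ln\theta\,\ln(1-\theta) \leq (\ln 2)^2$. This product is symmetric about $1/2$, and its derivative has the sign of $(1-\theta)\ln(1-\theta) - \theta\ln\theta$. The last expression is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. The product is therefore largest at $\theta = 1/2$. Q.E.D.

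### 4.2 How to answer queries

The following is Lemma 2 of [1] with a different threshold.

**Lemma 6** *Let $0 < v < 1$, and let $z$ be a positive integer. A DNF formula $\phi$ with at most $v^{-z}$ terms is either satisfied by an assignment with at most $(1-v)n$ 1's, or falsified by an assignment with at most $z$ 0's.*

*Proof.* Discard the unsatisfiable terms. If some term has at most $(1-v)n$ distinct unnegated variables, set exactly those variables to 1.

Otherwise, draw $z$ variables uniformly and independently, set them to 0, and set the rest to 1. Each term is satisfied with probability less than $v^{-z}$, so some outcome falsifies $\phi$. Q.E.D.

For each such $\phi$, fix an assignment $a_\phi$ given by the lemma. The adversary answers the query $\phi$ with $a_\phi$ whenever this is a counterexample. Otherwise it gives any correct answer.

### 4.3 How many targets are eliminated?

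**Lemma 7** *Fix $0 < v < 1$. Suppose that $t \to \infty$, $c \geq 1$, $\ln c = o(\ln t)$, and $c\ln t = o(n)$. Let $u = v^{1/c}$. There is a class of monotone $t$-term formulas, all of the same size, with the following property. Any algorithm that identifies each of them with probability at least $1/2$, using queries with at most $t^c$ terms, needs $\exp((1-o(1))\,n\,g_c(u))$ queries.*

*Proof.* Fix an integer $K \geq 4$, and let $\eta = 1/K$ and $\mu = 1-u$. By (1), $(1-v)/c \leq \mu \leq 1-v$. Set

$$z = \left\lceil \frac{\ln t}{\ln(1/u)} \right\rceil, \qquad k = Kz, \qquad \ell = \lfloor (1-\eta)^2\mu k \rfloor, \qquad m = \ell\lfloor n/k \rfloor.$$

Then $t^c \leq v^{-z}$, so Lemma 6 applies to every query. Also $u^z \geq v/t$. Since $k = \Theta(c\ln t)$, we have $k = t^{o(1)}$, $k = o(n)$ and $\mu k \to \infty$. Hence, for large $n$,

$$(1-2\eta)\mu n \leq m-1 < m \leq \mu n. \tag{2}$$

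*The targets.* A random $\ell$-subset of $[k]$ avoids a given $z$-subset with probability

$$\prod_{j=0}^{z-1}\Big(1 - \frac{\ell}{k-j}\Big) \geq (1-(1-\eta)\mu)^z \geq u^{(1-\eta)z} \geq v\,t^{\eta-1},$$

where the second inequality is (1). Draw $t$ such subsets independently. The probability that some $z$-subset meets all of them is at most $2^k\exp(-vt^\eta)$, which is less than 1 for large $n$. So we may fix $t$ subsets such that every $z$-subset is avoided by at least one.

Take $k$ disjoint blocks of $\lfloor n/k \rfloor$ variables each. For each of the $t$ subsets, form the conjunction of the $m$ variables in the corresponding blocks. Let $\psi$ be the disjunction of these terms. Every assignment with at most $z$ 0's satisfies $\psi$. The target is $\pi(\psi)$, where $\pi$ is a uniformly random permutation of the variables.

*The number of queries.* Let $w = \lfloor (1-v)n \rfloor$, so that $m \leq w$, and let

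$$\epsilon = t\binom{w}{m}\Big/\binom{n}{m}.$$

A fixed assignment with at most $w$ 1's satisfies $\pi(\psi)$ with probability at most $\epsilon$. Thus each $a_\phi$ fails to be a counterexample to $\phi$ with probability at most $\epsilon$. Also, any fixed formula is equivalent to $\pi(\psi)$ with probability at most $\epsilon$, because a formula equivalent to one of the targets is satisfied by some assignment with $m$ 1's.

Consider an algorithm that makes at most $r$ queries, and fix its random bits. Run it with every query $\phi$ answered by $a_\phi$. This run does not depend on $\pi$, and it coincides with the true run except with probability at most $r\epsilon$. Its output is correct with probability at most $\epsilon$. Averaging over the random bits, we must have $(r+1)\epsilon \geq 1/2$.

*The value of $\epsilon$.* Let $F(y)$ be the integrand in Lemma 5(a). It is positive and increasing, so by (2),

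$$\ln\frac{t}{\epsilon} = \sum_{j=0}^{m-1}\ln\frac{n-j}{w-j} \geq \sum_{j=0}^{m-1}F(j/n) \geq n\int_0^{(1-2\eta)\mu}F(y)\,dy.$$

For $0 \leq y < \mu$ we have $1-v-y \geq (1-v)(1-y/\mu)$. Therefore

$$\int_{(1-2\eta)\mu}^{\mu}F(y)\,dy \leq \mu\int_0^{2\eta}\ln\frac{1}{(1-v)x}\,dx = 2\eta\mu\ln\frac{e}{2\eta(1-v)}.$$

The whole integral is $g_c(u) \geq \mu F(0) = -\mu\ln(1-v)$. So the omitted part is at most a fraction of $g_c(u)$ that depends only on $v$ and $\eta$, and that tends to 0 with $\eta$. Finally, $\ln t = o(n/c) = o(n\,g_c(u))$. Letting $K$ grow sufficiently slowly with $n$ proves the lemma. Q.E.D.

### 4.4 A key fact

The upper bound rests on the following statement. If one random set is often contained in another, independent one, then some fixed set often lies between them.

**Lemma 8** *For every $c_0 > 1$ there is a constant $C$ with the following property. Let $c \geq c_0$ and $0 < \beta \leq 1$, and suppose that*

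$$\eta = \left(\frac{c\,\ln(ec)\,\ln(2c/\beta)}{n}\right)^{1/3} \leq \frac12.$$

*If $X$ and $B$ are independent random subsets of $[n]$ with $\Pr[X \subseteq B] \geq \beta$, then there is a set $S \subseteq [n]$ such that*

$$\Pr[X \subseteq S] \geq \beta^c/2 \qquad\text{and}\qquad \Pr[S \subseteq B] \geq \exp(-(1+C\eta)\,n\,G(c)).$$

We first prove the inequality needed for one coordinate. In this subsection, implied constants depend only on $c_0$. Let

$$\rho = \eta/\ln(ec), \qquad \alpha = \eta\rho.$$

For $0 < u < 1$, write

$$\mu = 1-u, \quad v = u^c, \quad \theta = u^{c-1}, \quad \sigma = 1-(1-\theta)^\rho, \quad \kappa = 1-v-\mu\sigma. \tag{3}$$

**Lemma 9** *There is a constant $C_1$, depending only on $c_0$, such that for all $c \geq c_0$, $0 < \eta \leq 1/2$ and $0 < u < 1$,*

$$v\,u^{-\alpha} + \kappa\Big(\frac{1-\theta}{\kappa}\Big)^{\alpha} + \mu\sigma\,\frac{\mu^{-\alpha}}{1-\eta} \leq \exp(\alpha(1+C_1\eta)G(c)).$$

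*Proof.* Let $\omega = -\ln(1-\theta)$. Expanding the definition of $g_c$ gives

$$g_c(u) = v\ln\frac1u - (1-v)\ln\frac{1-v}{1-\theta} + \mu\omega. \tag{4}$$

We have $\sigma \leq \theta$ and $\sigma \leq \rho\omega$. Lemma 5(c) gives $\mu\omega = O(1/c)$. Since $\theta = v^{(c-1)/c}$, inequality (1) gives

$$1-\theta \geq (1-v)(c-1)/c. \tag{5}$$

Note also that $\alpha \leq \eta$, $\alpha \leq 1/4$ and $\alpha\ln c \leq 1/4$. We bound the three summands in turn.

For the first, put $x = \ln(1/u)$. Then $u^{-\alpha} \leq 1+\alpha x+\alpha^2x^2e^{\alpha x}$, and $vx^2e^{\alpha x} \leq x^2e^{-cx/2} = O(1/c^2)$. Thus the first summand is at most

$$v + \alpha v\ln(1/u) + O(\alpha\eta/c).$$

For the second, observe that $\kappa-(1-\theta) = \mu(\theta-\sigma) \geq 0$. Together with (5), this shows that $0 \leq \ln(y/(1-\theta)) \leq 1/(c-1)$ for $y \in [\kappa, 1-v]$. Since $e^{-x} \leq 1-x+x^2$ for $x \geq 0$, the second summand is at most

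$$\kappa - \alpha\kappa\ln\frac{\kappa}{1-\theta} + O(\alpha^2/c^2).$$

The function $y\ln(y/(1-\theta))$ has derivative $O(1)$ on $[\kappa, 1-v]$, an interval of length $\mu\sigma \leq \rho\mu\omega = O(\eta/c)$. So the second summand is at most

$$\kappa - \alpha(1-v)\ln\frac{1-v}{1-\theta} + O(\alpha\eta/c).$$

The third summand exceeds $\mu\sigma$ by

$$\mu\sigma\,\frac{\eta+\mu^{-\alpha}-1}{1-\eta} \leq \frac{\alpha}{1-\eta}\Big(\mu\omega + \rho\,\omega\mu^{1-\alpha}\ln\frac1\mu\Big),$$

where we used $\sigma \leq \rho\omega$ and $e^x-1 \leq xe^x$. We claim that $\omega\mu^{1-\alpha}\ln(1/\mu) = O(\ln(ec)/c)$. If $\mu \geq c^{-4}$, this follows from $\mu^{-\alpha} \leq e$, $\ln(1/\mu) \leq 4\ln c$ and $\mu\omega = O(1/c)$. If $\mu < c^{-4}$, then (5) and $1-v \geq \mu$ give $\omega \leq \ln(1/\mu)+O(1)$, so the expression is $O(\mu^{1/4}) = O(1/c)$. By the choice of $\rho$, the third summand is therefore at most

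$$\mu\sigma + \alpha\mu\omega + O(\alpha\eta/c).$$

Now $v+\kappa+\mu\sigma = 1$, so by (4) the total is at most $1+\alpha(g_c(u)+O(\eta/c))$. The lemma follows, since $g_c(u) \leq G(c)$ and $1/c = O(G(c))$ by Lemma 5(b). Q.E.D.

*Proof of Lemma 8.* Draw $B$, and then produce symbols $Y_1, \ldots, Y_n \in \{0,1,*\}$ in order, without looking at $X$. At step $i$, let

$$u = \Pr[\,i \in B \mid Y_1, \ldots, Y_{i-1}\,].$$

If $u = 1$, set $Y_i = 1$, and if $u = 0$, set $Y_i = *$. Call these steps *trivial*. Otherwise use the quantities (3) for this value of $u$, as follows.

1. If $i \in B$, set $Y_i = 1$ with probability $\theta$, and $Y_i = *$ otherwise.
2. If $i \notin B$, set $Y_i = 0$ with probability $\sigma$, and $Y_i = *$ otherwise.

Given only the earlier symbols, $Y_i$ then equals $1$, $*$ and $0$ with probabilities $v$, $\kappa$ and $\mu\sigma$. Let $A = \{i : Y_i = 1\}$, and note that $A \subseteq B$. The set $S$ will be one of the values of $A$.

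We use three products, $W = \prod W_i$, $R = \prod R_i$ and $Z = \prod Z_i$. For $i \notin X$ let $W_i = 1$. For $i \in X$ let $W_i = u^{-(c-1)}$ if $Y_i = 1$, and $W_i = 0$ otherwise. At a trivial step let $R_i = Z_i = 1$. At the other steps, $R_i$ and $Z_i$ are given by this table.

| Outcome | $R_i$ | $Z_i$ |
|---|---|---|
| $i \in B,\ Y_i = 1$ | $1/u$ | $u^{-\alpha}$ |
| $i \in B,\ Y_i = *$ | $(1-\theta)/\kappa$ | $((1-\theta)/\kappa)^\alpha$ |
| $i \notin B,\ Y_i = *$ | $(1-\sigma)/\kappa$ | $((1-\theta)/\kappa)^\alpha$ |
| $i \notin B,\ Y_i = 0$ | $1/\mu$ | $\mu^{-\alpha}/(1-\eta)$ |

Thus $R_i$ is the probability of the observed symbol given $B$ and the earlier symbols, divided by its probability given the earlier symbols alone. The factor $Z_i$ is a substitute for $R_i^\alpha$ that is determined by the symbols. Let $L = (1+C_1\eta)\,n\,G(c)$. We claim that

$$E[W] \geq \beta, \qquad E[WR^\alpha/Z] \leq 1, \tag{6}$$

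$$E[W^{c/(c-1)}] \leq 1, \qquad E[WZ] \leq e^{\alpha L}. \tag{7}$$

For (6), take the expectation of each factor conditional on $X$, $B$ and the earlier symbols. If $X \subseteq B$, every $W_i$ has conditional expectation 1, and otherwise $W = 0$. So $E[W] = \Pr[X \subseteq B]$.

Next consider $W_iR_i^\alpha/Z_i$. If $i \in B$, or $i \in X$, or the step is trivial, this factor equals $W_i$ and has conditional expectation at most 1. In the remaining case its conditional expectation is

$$(1-\sigma)\Big(\frac{1-\sigma}{1-\theta}\Big)^\alpha + \sigma(1-\eta) \leq (1-\sigma)^{1-\eta} + \sigma(1-\eta) \leq 1.$$

Here we used $(1-\theta)^\alpha = (1-\sigma)^\eta$ and then (1). This proves (6).

For (7), condition only on $X$ and the earlier symbols. Since $X$ is independent of $B$ and the symbols, this does not change the law of $Y_i$. If $i \in X$ and $u = 0$, then $W_i = 0$. If $i \in X$ and $u > 0$, then $Y_i = 1$ with probability $u^c$. In that case $W_i^{c/(c-1)}$ has conditional expectation 1, and $W_iZ_i$ has conditional expectation $u^{1-\alpha} \leq 1$. If $i \notin X$, then $W_i = 1$, and Lemma 9 bounds the conditional expectation of $Z_i$ by $e^{\alpha L/n}$. This proves (7).

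By (6), (7) and the Cauchy–Schwarz inequality,

$$E[WR^{\alpha/2}] \leq e^{\alpha L/2}. \tag{8}$$

Let $\epsilon = e^{-L}(\beta/(2c))^{2/\alpha}$. Call a fixed set $S$ *good* if $\Pr[S \subseteq B] \geq \epsilon$, and *bad* otherwise. Write $Y = (Y_1, \ldots, Y_n)$. By Bayes' rule, the value of $R$ on the outcome $B = b$, $Y = y$ is $\Pr[B = b \mid Y = y]/\Pr[B = b]$. If $y$ gives $A = S$, then every $b$ compatible with $y$ contains $S$, and so

$$E[R^{-1} \mid Y = y] \leq \Pr[S \subseteq B].$$

When $S$ is bad, Jensen's inequality gives $E[R^{\alpha/2} \mid Y = y] \geq \epsilon^{-\alpha/2}$. Now $W$ is a function of $X$ and $Y$, and $X$ is independent of $(B,Y)$. Hence (8) implies

$$E[W\cdot\mathbf{1}_{A\text{ bad}}] \leq \epsilon^{\alpha/2}e^{\alpha L/2} = \beta/(2c).$$

Since $W = 0$ unless $X \subseteq A$, Hölder's inequality and the first parts of (6) and (7) give

$$\beta\Big(1-\frac{1}{2c}\Big) \leq E[W\cdot\mathbf{1}_{A\text{ good}}] \leq \Pr[X \subseteq A \text{ and } A \text{ is good}]^{1/c}.$$

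By (1), $(1-1/(2c))^c \geq 1/2$, so the last probability is at least $\beta^c/2$. As $X$ and $A$ are independent, some good set $S$ has $\Pr[X \subseteq S] \geq \beta^c/2$.

Finally, the choice of $\eta$ gives $\ln(1/\epsilon) = L+2\eta n/c$. This is $(1+O(\eta))\,n\,G(c)$ by Lemma 5(b). Q.E.D.

### 4.5 How to ask queries

**Lemma 10** *Fix $c_0 > 1$. Suppose that $c \geq c_0$, $c\ln(ec)\ln(4ct) = o(n)$, and $q \geq 4nt^c$. Then $\ln Q(n,t,q) \leq (1+o(1))\,n\,G(c)$.*

*Proof.* The algorithm first asks the empty formula. If the answer is not *yes*, the target can be written as a list of exactly $t$ satisfiable terms, with repetition allowed. There are $3^{nt}$ such lists. At each stage, let $\mathcal{V}$ be the set of lists consistent with the counterexamples so far, and let $f(a)$ be the fraction of $\mathcal{V}$ satisfied by the assignment $a$.

Let $\tau$ be a uniformly random term of a uniformly random member of $\mathcal{V}$. For every assignment $a$,

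$$f(a)/t \leq \Pr[a \text{ satisfies } \tau] \leq f(a).$$

Let $P = \{a : f(a) \geq 1-1/(2c)\}$ and $\beta = (1-1/(2c))/t$. Each $a \in P$ satisfies $\tau$ with probability at least $\beta$, and $\beta^c \geq 1/(2t^c)$. For these values of $c$ and $\beta$, the quantity $\eta$ of Lemma 8 tends to 0. Let $\epsilon = \exp(-(1+C\eta)\,n\,G(c))$.

We claim that for every nonempty $U \subseteq P$ there is a term $\tau_U$ such that

1. at least $|U|/(4t^c)$ members of $U$ satisfy $\tau_U$, and
2. every assignment $a$ that satisfies $\tau_U$ has $f(a) \geq \beta\epsilon$.

To see this, draw $a$ and $a'$ uniformly from $U$, independently of each other and of $\tau$. By the Cauchy–Schwarz inequality,

$$\Pr[a \text{ and } a' \text{ satisfy } \tau] \geq \Pr[a' \text{ satisfies } \tau]^2 \geq \beta\,\Pr[a' \text{ satisfies } \tau].$$

So some $a_0 \in U$ has $\Pr[a \text{ satisfies } \tau \mid a_0 \text{ satisfies } \tau] \geq \beta$.

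Condition $\tau$ on being satisfied by $a_0$. Let $B$ be the set of indices of the variables absent from $\tau$, and let $X$ be the set of indices at which $a$ and $a_0$ differ. These sets are independent, and $a$ satisfies $\tau$ exactly when $X \subseteq B$. Take $S$ from Lemma 8, and let $\tau_U$ be the term that requires agreement with $a_0$ outside $S$.

Property 1 holds because $\Pr[X \subseteq S] \geq \beta^c/2$. An assignment that satisfies $\tau_U$ also satisfies $\tau$ whenever $a_0$ satisfies $\tau$ and $S \subseteq B$. Before the conditioning, this event has probability at least $\beta\epsilon$. This gives property 2 and proves the claim.

Start with $U = P$, and repeatedly remove from $U$ the assignments that satisfy $\tau_U$. Since $|P| \leq 2^n$, the set $U$ is empty after at most $4nt^c$ steps. The next query is the disjunction of the terms chosen.

A positive counterexample to this query lies outside $P$, so it eliminates at least a fraction $1/(2c)$ of $\mathcal{V}$. A negative counterexample eliminates at least a fraction $\beta\epsilon$, by property 2. The target is never eliminated. Hence the answer *yes* comes within

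$$2 + nt\,(\ln 3)\max\{2c,\ 1/(\beta\epsilon)\}$$

queries. The logarithm of this number is at most $\ln(1/\epsilon)+O(\ln(nct))$.

By hypothesis, $\ln(ct) = o(n/c)$. Also $\ln n = o(n/c)$: this is clear if $c \leq \sqrt n$, and otherwise $\ln n \leq 2\ln c$. By Lemma 5(b), the error term is $o(n\,G(c))$. Q.E.D.

### 4.6 Proofs of the main results

*Proof of Theorem 1.* For (a), let $u_0 \in (0,1)$ maximize $g_c$. Apply Lemma 7 with $v = u_0^c$, and with $c' = \max\{c, \log q/\log t\}$ in place of $c$. Since $c' \to c$, we have $g_{c'}(v^{1/c'}) \to G(c)$.

For $c > 1$, part (b) is Lemma 10. For $c = 1$, always ask a formula with at most $t$ terms that is consistent with the earlier counterexamples. No counterexample can repeat, so $2^n+1$ queries suffice. Q.E.D.

*Proof of Corollary 2.* A formula of size at most $s$, where $s \geq 1$, is equivalent to one with at most $s$ terms. Choose $b$ so that $p(n,s) \leq n^bs^c$ for $n \geq 2$ and $s \geq 1$. Let $t = n^d$ for a fixed positive integer $d$.

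The targets in Lemma 7 have a common size $s \leq nt$. On such targets the queries have at most $t^{c+(b+c)/d}$ terms. By continuity, $\gamma(c+(b+c)/d) > \gamma(c)-\eta$ when $d$ is large. The lower bound now follows as in Theorem 1(a). The upper bound is Theorem 1(b) with $t = s$, since each term of a query needs at most $n$ literals. Q.E.D.

*Proof of Theorem 3.* The hypotheses imply $t \to \infty$ and $c\ln t = o(n)$. Lemma 7 with $v = 1/2$, together with Lemma 5(b), gives $\ln Q(n,t,q) \geq (1-o(1))(\ln 2)^2n/c$.

For the upper bound, define $c'$ by $q = 4nt^{c'}$. Then $c' = (1-o(1))c$, and $c'\ln(ec')\ln(4c't) = O((\log q)(\log c)) = o(n)$. Lemmas 10 and 5(c) give $\ln Q(n,t,q) \leq (1+o(1))(\ln 2)^2n/c$.

For the last statement, take $q = \lceil 2^{\sqrt{n\ln t}} \rceil$. Then $c = \Theta(\sqrt{n/\ln t}) \to \infty$ and $\log n = o(\log q)$. Also $\log c = O(\log n) = o(\log t)$, and $(\log q)(\log c) = O(n(\log c)/c) = o(n)$. So $\log Q(n,t,q) = (1+o(1))\sqrt{n\ln t}$ for this $q$. Since $Q(n,t,q)$ is nonincreasing in $q$, the statement follows. Q.E.D.

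*Proof of Theorem 4.* Let $\lambda = \ln(1/\delta)$ and $c = (\ln 2)\sqrt{n/\lambda}$, so that $c \to \infty$ and $c \leq \sqrt n$. Let $X$ be a uniformly random member of $\mathcal{F}_1$. Let $B$ be the complement of an independent, uniformly random member of $\mathcal{F}_2$. Apply Lemma 8 with $\beta = \delta$. Here

$$\eta^3 = O\big((\ln c)/c + (\ln n)^2/\sqrt n\big) \to 0.$$

Let $\mathcal{F}_1'$ consist of the members of $\mathcal{F}_1$ contained in $S$, and let $\mathcal{F}_2'$ consist of the members of $\mathcal{F}_2$ disjoint from $S$. The first has relative size at least $\delta^c/2 = 2^{-\sqrt{n\lambda}-1}$. By Lemma 5(c), the second has relative size at least

$$\exp(-(1+o(1))(\ln 2)^2n/c) = 2^{-(1+o(1))\sqrt{n\lambda}}.$$

For the converse, let both families consist of all $k$-subsets of $[n]$, where $k = o(n)$. The fraction of disjoint pairs is at least $(1-k/(n-k))^k = \exp(-(1+o(1))k^2/n)$. This is at least $\delta$ for some $k = (1-o(1))\sqrt{n\lambda}$. If the union of the first subfamily has $xn$ elements, the product of the two ratios is at most $x^k(1-x)^k \leq 4^{-k}$. Q.E.D.

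## 5 Comments

Negating targets and queries gives the same bounds for CNF formulas.

The closest earlier work on learning is that of Hellerstein, Kletenik, Sellie and Servedio [7], who made the argument of [1,2] quantitative. For targets of polynomial size and $17 \leq k \leq \sqrt{n/(2\log n)}$, they show that an algorithm whose queries have at most $2^{n/k}$ terms needs $n^k$ queries. For queries of polynomial size, their theorem gives $2^{\Omega(\sqrt{n\log n})}$. They also show that their trade-off is tight up to constant factors in the exponents. Their algorithm follows Bshouty et al. [4] and asks a majority vote of randomly chosen consistent formulas. Section 4.5 uses the same scheme of eliminating a fixed fraction of the candidates, with a new construction of the query. Our lower bound is Angluin's argument with longer terms and a different target class. The main new ingredient is Lemma 8.

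The problem in Theorem 4 was posed by Singer and Sudan. Hunter, Milojević, Sudakov and Tomon [8] (see also [9]) solved it with the bound $2^{-O(\sqrt{n\log(1/\delta)})}$ by taking a union of independently sampled sets. The example of all $k$-subsets appears in [8]. Lemma 8 can be read as a replacement for that union in which the number of sets need not be an integer. Following a posterior distribution through adaptively chosen noisy observations is a device familiar from localization schemes [5].

For integer $c$, the number $\gamma(c)$ has appeared as the random coding bound of D'yachkov, Vorobyev, Polyanskii and Shchukin [6] for almost disjunctive codes. They computed its values and its asymptotic form $(\ln 2)/c$. The constant $\ln 2$ is the one familiar from Bloom filters [3]. Our results do not show that their bound is tight for codes.

Two ranges remain open. First, the two parts of Theorem 1 differ by a factor $4n$ in the number of terms allowed in a query. This does not affect Corollary 2, or the exponent when $t = n^{\omega(1)}$. But for $t = n^d$ and $q = n^b$, with $d > 0$ and $b \geq d+1$ fixed, we have only placed the exponent between $\gamma(b/d)$ and $\gamma((b-1)/d)$. Second, Theorem 3 does not give the constant when $t$ is polynomial and $q = 2^{n^{\Omega(1)}}$. We also make no claim about the running time of the algorithm.
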